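\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[description]{topsep=3pt,itemsep=2pt,leftmargin=2em}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rwd}{\mathsf{RWD}}
\newcommand{\evw}{\mathsf{EVW}}
\newcommand{\prm}{\mathsf{PR}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\alg}{\textsc{ExposeAndFix}}

\title{Balancing Power in Liquid Democracy:\\ Constant-Factor Guarantees When Turnout Is Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far a liquid democracy platform can limit the concentration of power when participants accept several proxies but each must be given a single default delegate. Delegations are suspendible, power is expected voting weight (Random Walk Decay centrality), and every participant votes directly with probability at least $q>0$. We prove that, if delegation cycles are permitted, any way of splitting delegations among accepted proxies can be replaced in polynomial time by a single-proxy assignment such that, for all $k$ at once, the sum of the $k$ largest powers grows by a factor of at most $(2-q)/q^4$. This factor does not depend on the size of the network, and no factor below $1/q$ is possible. For fixed $q$ we obtain a constant-factor approximation for minimizing the maximum power, whereas for nominal weight the best possible ratio is logarithmic. If the assignment must instead be free of cycles, the problem on general networks with $n$ participants is NP-hard to approximate within $n^{1/2-\varepsilon}$, for every fixed rational $q\in(0,1)$.
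\end{abstract}

\section{Introduction}

In \emph{liquid democracy} (LD), a participant who does not vote on an issue is represented by a proxy, and an absent proxy passes on everything she has received. On platforms such as LiquidFeedback \cite{behrens}, the proxy is a standing default. It is reused across many issues and suspended whenever the participant votes herself. A persistent objection to LD is that a few participants may accumulate a great deal of power. Such super-voters have been observed in practice \cite{kling}, and they can make collective decisions less accurate \cite{kahng}.

G\"olz, Kahng, Mackenzie and Procaccia \cite{golz} proposed a remedy: let participants name several acceptable proxies, and let the platform choose among them so as to minimize the largest weight. In their model the casting voters are known, cycles are excluded, and power is \emph{nominal weight}, the number of votes that end at a voter. They connected the problem to \emph{confluent flows}, in which each node uses a single outgoing edge. Building on Chen et al.\ \cite{chen}, they obtained a $(1+\ln m)$-approximation for $m$ casting voters and showed that a ratio of $\frac12\log_2 m$ is NP-hard. The logarithm also appears when computation is ignored: one proxy per participant can be worse than split delegations by a factor of about $\ln m$ \cite{chen}.

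Nominal weight, however, takes no account of suspension. Grossi, Nitsche, Papasotiropoulos, Skibski, Skowron and W\k{a}s \cite{grossi} argue that the right measure for standing defaults is \emph{expected voting weight} (EVW). They identify it with Random Walk Decay (RWD) centrality \cite{was} and characterize it axiomatically. They also observe that a delegation chain of any length contributes a bounded amount of EVW, and conclude that suspension works against the accumulation of power. That observation concerns one chain. A participant at the root of a branching tree can still have polynomially large EVW, so it matters who delegates to whom. This paper asks whether a platform can find defaults that keep EVW as dispersed as the participants' trust allows, and what it loses by using only one proxy per participant.

Weights that decay along delegation chains also appear in viscous democracy \cite{boldi}, where Armstrong et al.\ \cite{armstrong} showed that choosing delegations to maximize accuracy is NP-hard. Brill et al.\ \cite{brill} study defaults chosen strategically and explain why cycles form. For assigning jobs to machines, which corresponds to a single delegation step, constant factors are known for the maximum load \cite{lst} and for every monotone symmetric norm \cite{cs}. To our knowledge, no guarantee independent of the network size was known for transitive delegations with decay.

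\smallskip
\textbf{Our Contributions.}
Throughout, participants vote independently, each with probability at least $q$. Cycles are permitted unless we say otherwise.
\emph{First}, we show that one proxy is as good as many, up to a factor that depends only on $q$. Every multi-proxy profile on every network can be rounded efficiently so that, for all $k$ simultaneously, the sum of the $k$ largest powers grows by a factor of at most $(2-q)/q^4$ (Theorem~\ref{thm:main}). On acyclic networks the rounding can also preserve each participant's power exactly in expectation (Theorem~\ref{thm:acyclic}).
\emph{Second}, we show that polynomial dependence on $1/q$ is necessary. No factor below $1/q$ is possible, and $1/q$ is attained on tiered networks with equal voting probabilities (Theorem~\ref{thm:tiered}).
\emph{Third}, we obtain a $(2-q)/q^4$-approximation for minimizing the maximum power, or the power of the top $k$ participants (Theorem~\ref{thm:approx}). No approximation scheme exists unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:apx}).
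\emph{Finally}, we give a computational argument for allowing cycles. If they are banned, the same problem is NP-hard to approximate within $n^{1/2-\varepsilon}$ (Theorem~\ref{thm:nocycles}).

\section{Model and Terminology}

We use the model of suspendible delegations \cite{brill,grossi}, with individual stakes and voting probabilities. A \emph{network} is a directed graph $G=(V,E)$ without loops on $n$ nodes, where an edge $(u,v)$ means that $u$ accepts $v$ as a proxy. We write $E^+(u)$ for the edges leaving $u$, and call $u$ an \emph{endpoint} if there are none. Each node $v$ has a \emph{stake} $d_v>0$. On a given issue it abstains with probability $p_v$, independently of the others. The network has \emph{turnout at least $q$}, for $q\in(0,1)$, if $p_v\le p$ for all $v$, where $p=1-q$ throughout. It is \emph{uniform} if $d_v=1$ and $p_v=p$ for all $v$. Inputs to algorithms are rational.

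A \emph{profile} $x$ gives each non-endpoint $u$ a probability distribution on $E^+(u)$. The power of $v$ under $x$ is its \emph{Random Walk Decay} centrality
\[
\rwd_x(v)=\sum_{\substack{\text{walks }(u_0,\dots,u_i),\ i\ge 0\\ u_i=v,\ v\notin\{u_0,\dots,u_{i-1}\}}} d_{u_0}\prod_{j=0}^{i-1}p_{u_j}\,x(u_j,u_{j+1}).
\]
A \emph{resolution} $\sigma$ is a single-proxy profile, that is, a choice of one outgoing edge for each non-endpoint. If the chosen edges contain a path from $w$ to $v$, let $\pi_\sigma(w,v)$ be the product of $p_u$ over the nodes $u\ne v$ of that path, so that $\pi_\sigma(v,v)=1$. Otherwise let $\pi_\sigma(w,v)=0$. For a resolution, the formula above becomes the \emph{expected voting weight}
\[
\evw_\sigma(v)=\sum_{w\in V}\pi_\sigma(w,v)\,d_w ,
\]
which is the expected stake that $v$ casts when she votes.

For a nonnegative vector $y$, let $\Top_k(y)$ be the sum of its $k$ largest entries. We write $y\preceq z$ if $\Top_k(y)\le\Top_k(z)$ for all $k$. This relation is weak majorization. It implies $\|y\|\le\|z\|$ for every monotone symmetric norm, including all $\ell_r$ norms \cite{moa}.

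In an acyclic network, a \emph{flow} is a map $f\colon E\to\mathbb R_{\ge0}$ whose \emph{loads}
\[
\ell_v=d_v+\sum_{(u,v)\in E}p_u f_{(u,v)}
\qquad\text{satisfy}\qquad
\sum_{e\in E^+(v)}f_e=\ell_v\quad\text{for every non-endpoint }v .
\]
We call the latter equations the \emph{balance equations}. Induction along a topological order shows two facts. The flows form a bounded polytope, and the relation $f_{(u,v)}=x(u,v)\,\ell_u$ is a bijection between flows and profiles under which $\ell=\rwd_x$.

\section{From Many Proxies to One}

The obvious way to turn a profile into a resolution is to let every participant draw a proxy independently. This loses a factor that grows with $n$. In a uniform clique with equally split delegations, every node has power at most $1/q$. Independent draws, however, typically give some node $\Theta(\log n/\log\log n)$ direct delegators, as when balls are thrown into bins. Rounding as in machine scheduling \cite{lst} does not apply directly either, because each participant is both a machine and a job. An error in her load changes the weight that she passes on, and many such errors can meet downstream.

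\subsection*{\alg: A Rounding Method for Acyclic Networks}

Our method follows the pattern of iterated rounding \cite{bf,lrs}. It imposes fewer linear equations than there are variables, and moves within their solution set until a variable vanishes. There are too few variables to hold every load constant. The new ingredient is a rule that specifies, for each edge, which nodes may be affected when its flow changes.

Start from a flow in an acyclic network, with loads $\ell^0$. Add a dummy node $\bot$, and an edge from each endpoint to $\bot$ that carries the endpoint's load. The method deletes edges one at a time. A node is \emph{undecided} while it has at least two outgoing edges, and those edges are \emph{open}. All other edges are \emph{fixed}. The fixed edges form a forest of in-trees, whose roots are $\bot$ and the undecided nodes.

The \emph{route} of an open edge $e=(u,w)$ is the sequence of nodes on the fixed path from $w$ to the root of its tree, both ends included. We define $\pi(w,v)$ along fixed paths as before, and put $\pi(e,v)=p_u\pi(w,v)$ for $v$ on the route of $e$. An edge is \emph{live} if it is open, or if it is fixed and its tail lies on a route. A \emph{junction} is a node other than $\bot$ with at least two live incoming edges. It is \emph{simple} if it has exactly two.

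Each open edge $e$ has an \emph{exposure} $X(e)$, which is an initial segment of its route. Exposures are empty at the start and always satisfy the following conditions.
\begin{description}
\item[(A1)] Two exposures that share a node have the same last node.
\item[(A2)] An exposure contains at most three junctions, and all of them are simple.
\item[(A3)] An exposure that contains an undecided node contains no junction.
\end{description}
A node is \emph{exposed} if it lies in some exposure. The \emph{barrier} of $e$ is the first node of its route outside $X(e)$, if there is one. To \emph{lift} a barrier $b$, we extend the exposure of every edge with barrier $b$ so that it includes $b$. If $b$ was already exposed, we extend these exposures further, to the common last node of the exposures that contained $b$. As long as there is an open edge, \alg\ repeats three steps.

\begin{description}
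\item[Expose] While some barrier can be lifted without violating (A1)--(A3), lift it.
\item[Move] If some open edge has zero flow, skip this step. Otherwise find a nonzero vector $\delta$, indexed by the open edges, such that
\begin{align}
\sum_{e\text{ with barrier }b}\pi(e,b)\,\delta_e&=0 &&\text{for every barrier } b,\label{eq:barrier}\\
\sum_{e:\ u\text{ on the route of }e}\pi(e,u)\,\delta_e&=\sum_{e\in E^+(u)}\delta_e &&\text{for every undecided } u.\label{eq:balance}
\end{align}
On the open edges, replace $f$ by $f+t\delta$, where $t$ is either end of the interval $\{t: f+t\delta\ge0\}$. Each fixed edge carries the new load of its tail.
\item[Fix] Delete one open edge with zero flow. If its tail $u$ has only one outgoing edge $g$ left, then $g$ becomes fixed, and $X(g)$ is appended to every exposure that contains $u$.
\end{description}

The number three in (A2) serves two purposes. It is large enough that, after the Expose step, there are fewer than half as many barriers as open edges, so that $\delta$ exists. Because it is a constant, the rounding error at a node $v$ can be charged to only $O(i^3)$ nodes at distance $i$ from $v$. Suspension discounts each of these charges by $p^i$, and so their sum converges.

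\begin{theorem}\label{thm:acyclic}
Let $x$ be a profile on an acyclic network with turnout at least $q$. Then \alg\ returns in polynomial time a resolution $\sigma$ with
\[\evw_\sigma\preceq q^{-4}\,\rwd_x .\]
The ends in the Move steps can be chosen at random so that, in addition, $\mathbb E[\evw_\sigma(v)]=\rwd_x(v)$ for every $v$. They can also be chosen deterministically so that the expected stake cast, $\sum_v(1-p_v)\evw_\sigma(v)$, is at least $\sum_v(1-p_v)\rwd_x(v)$.
\end{theorem}

\subsection*{Arbitrary Networks}

In a general network, we take a maximal family of node-disjoint cycles and let their members delegate along them. The remaining choices form an acyclic problem. Here it matters that RWD counts only first visits. Stopping walks at the chosen cycles raises nobody's RWD, and a vote that travels around a cycle counts only once for each member. This gives the main result of the paper.

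\begin{theorem}\label{thm:main}
For every network with turnout at least $q$ and every profile $x$, one can compute in deterministic polynomial time a resolution $\sigma$, possibly with cycles, such that
\[\evw_\sigma\preceq\frac{2-q}{q^4}\,\rwd_x .\]
\end{theorem}

A vote is unused if it enters a cycle whose members all abstain, and $\sigma$ may leave more votes unused than $x$ does. The independence of $n$ does not come from this loss. Consider PageRank, $\prm$, which is defined like RWD but counts every visit, so that cycles discard no weight. In a resolution, PageRank equals EVW off the cycles and exceeds it by a factor of at most $1/(1-p^2)$ on them. Since $1-p^2=q(2-q)$ and $\rwd_x\le\prm_x$, the resolution of Theorem~\ref{thm:main} also satisfies $\prm_\sigma\preceq q^{-5}\,\prm_x$.

\section{The Dependence on Turnout}

The factor in Theorem~\ref{thm:main} tends to $1$ as $q\to1$, and grows polynomially as $q\to0$. Some polynomial growth is unavoidable. Split delegations can fan out until nobody receives much, whereas single proxies must form a chain.

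Call a network \emph{tiered} if there is a map $h\colon V\to\mathbb Z$ with $h(v)=h(u)-1$ for every edge $(u,v)$. An example is an organization in which members delegate to local representatives, who delegate to regional ones, and so on. For tiered networks with equal voting probabilities, the chain is the worst case. The upper bound adapts the alternating cycles that Dinitz, Garg and Goemans \cite{dgg} introduced for unsplittable flows.

\begin{theorem}\label{thm:tiered}
Let $q\in(0,1)$ and $p=1-q$.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item For every $c<1/q$ there is a uniform tiered network with a profile $x$ such that every resolution $\sigma$ has $\max_v\evw_\sigma(v)>c\cdot\max_v\rwd_x(v)$.
\item For every tiered network with $p_v=p$ for all $v$, and every profile $x$, one can compute in polynomial time a resolution $\sigma$ with $\evw_\sigma\preceq q^{-1}\,\rwd_x$.
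\end{enumerate}
\end{theorem}

\section{Minimizing the Concentration of Power}

We now return to the problem of G\"olz et al.\ \cite{golz}, with EVW in place of nominal weight. The platform knows the network and wants defaults that minimize the power of the strongest participant or, more generally, of the $k$ strongest together. RWD is not linear in the profile. However, once the cycles have been chosen as above, a linear program gives a lower bound that is valid for all profiles, and its solution can be rounded.

\begin{theorem}\label{thm:approx}
Given a network with turnout at least $q$ and an integer $1\le k\le n$, one can compute in polynomial time a resolution $\sigma$, possibly with cycles, such that
\[\Top_k(\evw_\sigma)\le\frac{2-q}{q^4}\,\Top_k(\rwd_x)\qquad\text{for every profile }x.\]
In particular, $\sigma$ is within a factor $(2-q)/q^4$ of the best resolution.
\end{theorem}

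For fixed turnout, the ratio cannot be brought arbitrarily close to $1$.

\begin{theorem}\label{thm:apx}
Fix a rational $q\in(0,1)$ and a number $c<1+(1-q)/2$. It is NP-hard to approximate $\min_\sigma\max_v\evw_\sigma(v)$ within a factor $c$, even on uniform tiered networks.
\end{theorem}

\subsection*{The Cost of Banning Cycles}

Many models of LD forbid delegation cycles \cite{armstrong,golz}, while recent work argues that cycles are natural when delegations are suspendible \cite{brill,grossi}. For balancing power, this modeling choice decides whether a good approximation is possible. A long chain is useful to the platform, since a vote that enters it is very likely to be cast before the end. A ban on cycles can make two such chains mutually exclusive, and this is enough to encode a Boolean variable.

\begin{theorem}\label{thm:nocycles}
Fix a rational $q\in(0,1)$ and $\varepsilon>0$. It is NP-hard to approximate the minimum of $\max_v\evw_\sigma(v)$ over cycle-free resolutions within a factor $n^{1/2-\varepsilon}$, even on uniform networks that have a cycle-free resolution.
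\end{theorem}

\section{Conclusions and Discussion}

Suspension does more than bound the contribution of a single chain. When turnout is bounded below and cycles are permitted, a platform can use one default proxy per participant and still disperse power as well as any multi-proxy profile, up to a constant factor. It can also find nearly optimal defaults efficiently. The guarantee covers unequal stakes and unequal voting probabilities, but the algorithm needs to know them. It concerns expected weights, and not the largest weight realized on a particular issue.

We have not determined the exact dependence on $q$. The best factor in Theorem~\ref{thm:main} lies between $1/q$ and $(2-q)/q^4$, a wide range when turnout is low. In view of Theorem~\ref{thm:tiered}, we conjecture that $O(1/q)$ is achievable on all networks. We also do not know whether an algorithm that competes only with the best resolution can have a ratio independent of $q$.

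\begin{thebibliography}{99}\small
\bibitem{armstrong} B.~Armstrong, S.~Alouf-Heffetz, and N.~Talmon. Optimizing viscous democracy. arXiv:2405.06698, 2024.
\bibitem{bf} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.
\bibitem{behrens} J.~Behrens, A.~Kistner, A.~Nitsche, and B.~Swierczek. \emph{The Principles of LiquidFeedback}. Interaktive Demokratie, 2014.
\bibitem{boldi} P.~Boldi, F.~Bonchi, C.~Castillo, and S.~Vigna. Viscous democracy for social networks. \emph{Communications of the ACM}, 54(6):129--137, 2011.
\bibitem{brill} M.~Brill, R.~Colley, A.-M.~George, G.~Lisowski, G.~Papasotiropoulos, and U.~Schmidt-Kraepelin. Cycles in liquid democracy: A game-theoretic justification. arXiv:2607.12610, 2026.
\bibitem{cs} D.~Chakrabarty and C.~Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{Proceedings of STOC}, 2019.
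\bibitem{chen} J.~Chen, R.~D.~Kleinberg, L.~Lov\'asz, R.~Rajaraman, R.~Sundaram, and A.~Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. \emph{Journal of the ACM}, 54(4), 2007.
\bibitem{dgg} Y.~Dinitz, N.~Garg, and M.~X.~Goemans. On the single-source unsplittable flow problem. \emph{Combinatorica}, 19(1):17--41, 1999.
\bibitem{eks} T.~Ebenlendr, M.~Kr\v{c}\'al, and J.~Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. \emph{Algorithmica}, 68(1):62--80, 2014.
\bibitem{gkps} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{Journal of the ACM}, 53(3):324--360, 2006.
\bibitem{golz} P.~G\"olz, A.~Kahng, S.~Mackenzie, and A.~D.~Procaccia. The fluid mechanics of liquid democracy. \emph{ACM Transactions on Economics and Computation}, 9(4), 2021. arXiv:1808.01906.
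\bibitem{grossi} D.~Grossi, A.~Nitsche, G.~Papasotiropoulos, O.~Skibski, P.~Skowron, and T.~W\k{a}s. Power in liquid democracy: A network centrality approach. arXiv:2608.13188, 2026.
\bibitem{kahng} A.~Kahng, S.~Mackenzie, and A.~D.~Procaccia. Liquid democracy: An algorithmic perspective. \emph{Journal of Artificial Intelligence Research}, 70:1223--1252, 2021.
\bibitem{kling} C.~C.~Kling, J.~Kunegis, H.~Hartmann, M.~Strohmaier, and S.~Staab. Voting behaviour and power in online democracy: A study of LiquidFeedback in Germany's Pirate Party. In \emph{Proceedings of ICWSM}, 2015.
\bibitem{lrs} L.~C.~Lau, R.~Ravi, and M.~Singh. \emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.
\bibitem{lst} J.~K.~Lenstra, D.~B.~Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271, 1990.
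\bibitem{moa} A.~W.~Marshall, I.~Olkin, and B.~C.~Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.
\bibitem{ot} W.~Ogryczak and A.~Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters}, 85(3):117--122, 2003.
\bibitem{was} T.~W\k{a}s, T.~Rahwan, and O.~Skibski. Random walk decay centrality. In \emph{Proceedings of AAAI}, 2019.
\end{thebibliography}

\appendix
\section*{Technical Appendix}

\subsection*{Proof of Theorem~\ref{thm:acyclic}}

We run \alg\ on the flow of $x$, so that $\ell^0=\rwd_x$. We first show that the method is well defined, and then bound the loads that it produces.

\begin{lemma}\label{lem:fix}
The Fix step creates no new live edge and preserves (A1)--(A3).
\end{lemma}

\begin{proof}
Deleting an open edge removes its route. If $g$ becomes fixed, the routes that ended at its tail $u$ are prolonged through $g$ and the former route of $g$. All of these edges were already live. Hence no live in-degree increases. Also, no node becomes undecided. It therefore suffices to check an exposure $X(e)$ that contained $u$.

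Such an exposure was the whole route of $e$, and by (A3) it had no junction. The routes of two different open edges that end at $u$ meet at a junction, so $e$ was the only open edge entering the tree of $u$. The new exposure is thus an initial segment of the new route, and it meets other exposures only within $X(g)$. Its junctions and its undecided node, if any, lie in $X(g)$. It ends where $X(g)$ ends, unless $X(g)$ is empty. The three conditions follow from those for $X(g)$.
\end{proof}

\begin{lemma}\label{lem:count}
After the Expose step, a tree entered by $m\ge1$ open edges contains at most $m/2$ barriers. If its root is $\bot$, it contains at most $(m-1)/2$.
\end{lemma}

\begin{proof}
We first note that lifting a barrier $b$ never violates (A1). All extended exposures get the same last node. An exposure that meets the old part of an extended one had the same last node as that old part. It therefore had barrier $b$, and is extended too. An unchanged exposure that meets the new part also meets an old exposure containing $b$, and so it already has the required last node.

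Let $R$ be the set of nodes of the tree that lie on a route. Each of them has a live incoming edge, and there are $m+|R|-1$ such edges in total. Give each junction one token fewer than its live in-degree. The tree then holds at most $m-1$ tokens.

By (A1), all exposures that contain a given junction $y$ have the same last node, and hence the same barrier, if any. Define the \emph{level} of an exposed junction $y$ as the number of junctions from $y$ to this last node, both ends included. By (A2), the level is $1$, $2$ or $3$, and $y$ has exactly one token. Each exposed junction of level $1$ or $2$ passes its token to the barrier of the exposures that contain it, if there is one. All other tokens stay in place.

We claim that each barrier $b$ now holds at least two tokens, except that an undecided root may hold only one. The lemma follows from this claim. Note that $b\ne\bot$, since $\bot$ is neither a junction nor undecided and can always be lifted. Let $s$ be the largest number of junctions in an exposure with barrier $b$. Then $b$ receives at least $\min(s,2)$ tokens, so we may assume that $s\le1$.

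\textbf{Case 1:} $b$ is not exposed. Lifting $b$ adds only $b$, so each extended exposure would have at most two junctions. Since $b$ cannot be lifted, there are two possibilities. If the lift violates (A2), then $b$ is a junction that is not simple, and it has kept at least two tokens. If the lift violates (A3), then $b$ is the undecided root, and either $s=1$ or $b$ is a junction. In both situations $b$ holds a token.

\textbf{Case 2:} $b\in X(e')$ for some $e'$. Let $e$ have barrier $b$, so that $e\ne e'$. If $b$ had the same predecessor on the routes of $e$ and $e'$, that node would be the last node of $X(e)$ and would lie in $X(e')$, contrary to (A1). So $b$ has two live incoming edges and is a junction. By (A3), $X(e')$ contains no undecided node, and neither does an exposure that stops before $b$. The lift would therefore respect (A3), and by (A2) for $X(e')$ it would add only simple junctions. Since $b$ cannot be lifted, $s$ plus the level of $b$ must exceed three. Thus $s=1$ and $b$ has level $3$. It has kept its own token and received another.
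\end{proof}

\begin{lemma}\label{lem:move}
The Move step is well defined and produces a flow in which some open edge has value zero. It changes the load of each node $v\ne\bot$ by
\begin{equation}\label{eq:change}
t\sum_{e:\ v\in X(e)}\pi(e,v)\,\delta_e .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that there are $m\ge1$ open edges in total. The last undecided node in a topological order sends all its edges into the tree of $\bot$. By Lemma~\ref{lem:count}, there are thus at most $(m-1)/2$ barriers. There are at most $m/2$ undecided nodes. So \eqref{eq:barrier} and \eqref{eq:balance} comprise fewer than $m$ homogeneous equations, and a nonzero solution $\delta$ exists.

Each fixed edge carries the load of its tail, so
\[
\ell_v=\sum_{w\text{ with a fixed path to }v}\pi(w,v)\,d_w+\sum_{e:\ v\text{ on the route of }e}\pi(e,v)\,f_e .
\]
Hence \eqref{eq:balance} preserves the balance equations, and every nonnegative $f+t\delta$ defines a flow. Flows are bounded and $f$ is positive on the open edges. The feasible values of $t$ therefore form an interval $[t_-,t_+]$ with $t_-<0<t_+$, and at each end some open edge has value zero.

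Finally, $v$ lies on the route of $e$ but outside $X(e)$ exactly when $e$ has a barrier $b$ with a fixed path to $v$, possibly $b=v$. For such an edge, $\pi(e,v)=\pi(e,b)\pi(b,v)$. By \eqref{eq:barrier}, the contributions of all edges with barrier $b$ cancel. This leaves \eqref{eq:change}.
\end{proof}

Each iteration deletes an edge, so there are at most $|E|$ iterations. Each lift enlarges an exposure, so the Expose step takes polynomial time. The coefficients in \eqref{eq:barrier} and \eqref{eq:balance} are products of at most $n$ input numbers, so $\delta$ can be chosen with polynomial bit length, regardless of the current flow. A move replaces $f$ by $f-(f_e/\delta_e)\delta$ for some $e$. It therefore adds only polynomially many bits to the common denominator of the flow values. Thus the method runs in polynomial time. At the end all edges are fixed. After removing $\bot$ they form a resolution $\sigma$, and $\ell=\evw_\sigma$.

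\begin{lemma}\label{lem:charge}
There are sets $Y(v)\ni v$, for $v\in V$, such that
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item $\evw_\sigma(v)\le\sum_{w\in Y(v)}\pi_\sigma(w,v)\,\ell^0_w$;
\item $\sum_{w\in Y(v)}\pi_\sigma(w,v)\le\kappa$, where $\kappa=\sum_{j=0}^3p^j/q^{j+1}$;
\item every $w\in Y(v)\setminus\{v\}$ has at least two outgoing edges in the input network.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $Y(v)=\{v\}$. Whenever an edge $g$ with tail $u$ becomes fixed, add $Y(u)$ to $Y(v)$ for every $v\in X(g)\setminus\{\bot\}$. Then (c) holds, and every member of $Y(v)$ has a fixed path to $v$.

For (a), we show that at all times and for all $v\neq\bot$,
\begin{equation}\label{eq:inv}
\ell_v\le\sum_{w\in Y(v)}\pi(w,v)\,\ell^0_w+\sum_{e\text{ open}:\ v\in X(e)}\pi(e,v)\,f_e .
\end{equation}
Initially this is an equality. The Expose step only adds nonnegative terms on the right. The Move step changes both sides equally, by \eqref{eq:change}. Deleting an edge with zero flow changes neither side.

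Now suppose that $g$, with tail $u$, becomes fixed. Only nodes $v\in X(g)$ are affected. For such a node, the right side loses the term $\pi(g,v)f_g$, which equals $\pi(u,v)\ell_u$. It gains the terms for $Y(u)$ and for the exposures that contain $u$. These terms are new, since $u$ and $v$ were in different trees by acyclicity. Their sum is $\pi(u,v)$ times the right side of \eqref{eq:inv} for $u$, and so it is at least $\pi(u,v)\ell_u$. This proves \eqref{eq:inv}. At the end no edge is open, and (a) follows.

For (b), order the incoming edges of each node by how long they remain live, longest first, breaking ties arbitrarily. Call the first edge \emph{primary} and the second \emph{secondary}. By Lemma~\ref{lem:fix}, the live incoming edges of a node form an initial segment of this order at all times. So a live edge into a non-junction other than $\bot$ is primary, and a live edge into a simple junction is primary or secondary.

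We claim that the fixed path from any $w\in Y(v)$ to $v$ consists of primary edges and at most three secondary ones, and that it has no secondary edge while $v$ is undecided. This holds initially. Suppose that $Y(u)$ is about to be added to $Y(v)$, and consider the moment just before that Fix step. The node $u$ is still undecided, so the paths from $Y(u)$ to $u$ use only primary edges. The path from $u$ to $v$ that starts with $g$ consists of live edges whose heads lie in $X(g)$. By (A2), at most three of these edges are secondary and the rest are primary. By (A3), all of them are primary if $v$ is undecided. The claim follows by induction.

A member of $Y(v)$ at distance $i$ from $v$ is now determined by the positions of the secondary edges on its path, because the path can be traced backwards from $v$. There are thus at most $\sum_{j=0}^3\binom ij$ such members, and each has $\pi_\sigma(w,v)\le p^i$. Since $\sum_{i\ge0}\binom ijp^i=p^j/q^{j+1}$, we obtain (b).
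\end{proof}

We pass from these bounds to majorization by a standard fact.

\begin{lemma}\label{lem:matrix}
Let $M$ be a nonnegative square matrix whose row sums and column sums are at most $\rho$. If $a\ge0$ and $0\le y\le Ma$, then $y\preceq\rho\,a$.
\end{lemma}

\begin{proof}
For a set $S$ of $k$ indices, $\sum_{v\in S}y_v\le\sum_w\mu_wa_w$, where $\mu_w=\sum_{v\in S}M_{vw}$. We have $0\le\mu_w\le\rho$ and $\sum_w\mu_w\le\rho k$. So the sum is at most $\rho\,\Top_k(a)$.
\end{proof}

Let $M_{vw}=\pi_\sigma(w,v)$ if $w\in Y(v)$, and $M_{vw}=0$ otherwise. The row sums are at most
\[\kappa=q^{-4}\sum_{j=0}^3p^jq^{3-j}\le q^{-4}(p+q)^3=q^{-4}.\]
Under $\sigma$, a node reaches at most one node at each distance, so the column sums are at most $\sum_ip^i=1/q$. Lemmas~\ref{lem:charge} and~\ref{lem:matrix} give $\evw_\sigma\preceq q^{-4}\rwd_x$, whichever ends are chosen in the Move steps.

As in dependent rounding \cite{gkps}, we may choose $t_+$ with probability $-t_-/(t_+-t_-)$, and $t_-$ otherwise. Then $t$ has mean zero given the past, so each load keeps its expectation, and $\mathbb E[\evw_\sigma]=\ell^0$. Alternatively, $\sum_v(1-p_v)\ell_v$ is an affine function of $t$, so we can always choose an end at which it does not decrease. \hfill\qed

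\subsection*{Proof of Theorem~\ref{thm:main}}

Greedily choose a maximal family of node-disjoint directed cycles in $G$, and let $K$ be the set of their nodes. Let $H$ be the network obtained by deleting all edges whose tail is in $K$. A cycle of $H$ would avoid $K$, so $H$ is acyclic by maximality.

The profile $x$ restricts to a profile on $H$, and hence gives a flow in $H$ with loads $a$. Every walk in $H$ is a path in $G$ with the same weight. Therefore
\begin{equation}\label{eq:restrict}
a_v\le\rwd_x(v)\qquad\text{for all }v.
\end{equation}
Since $1+p=2-q$, the theorem follows from the next lemma.

\begin{lemma}\label{lem:cycles}
Given any flow in $H$ with loads $a$, one can compute in polynomial time a resolution $\sigma$ of $G$ with $\evw_\sigma\preceq(1+p)q^{-4}\,a$.
\end{lemma}

\begin{proof}
For each chosen cycle $(c_1,\dots,c_r)$, add to $H$ the edges $(c_i,c_{i+1})$ with $i<r$. The resulting network $H'$ is acyclic. The given flow extends uniquely to $H'$; let $\ell^0$ be its loads. Apply \alg\ to this flow, and let $\ell$ be the final loads. Adding the edges $(c_r,c_1)$ to the output gives a resolution $\sigma$ of $G$. Write $\pi=\pi_\sigma$. Then
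\[
\ell^0_v=a_v\quad\text{for }v\notin K,\qquad\qquad \ell^0_{c_i}=\sum_{j\le i}\pi(c_j,c_i)\,a_{c_j}.
\]
Nodes of $K$ have at most one outgoing edge in $H'$. So Lemma~\ref{lem:charge} gives
\[
\ell_v\le\ell^0_v+\eta_v,\qquad\text{where }\ \eta_v=\sum_{w\in Y(v)\setminus\{v\}}\pi(w,v)\,a_w .
\]
The sum $\eta_v$ involves only nodes outside $K$, and its coefficients add up to at most $\kappa-1$.

The added edges do not affect the power of nodes outside $K$, nor that of $c_r$. Hence
\begin{equation}\label{eq:off}
\evw_\sigma(v)\le a_v+\eta_v\quad(v\notin K),\qquad\qquad
\evw_\sigma(c_r)\le\sum_{j=1}^r\pi(c_j,c_r)\,a_{c_j}+\eta_{c_r}.
\end{equation}
For $i<r$, the node $c_i$ also receives the stakes that reach $c_r$ without passing through $c_i$. Let $\gamma=\pi(c_i,c_r)\pi(c_r,c_i)<1$. Then
\[
\evw_\sigma(c_i)=\ell_{c_i}+\pi(c_r,c_i)\bigl(\ell_{c_r}-\pi(c_i,c_r)\ell_{c_i}\bigr)=(1-\gamma)\,\ell_{c_i}+\pi(c_r,c_i)\,\ell_{c_r}.
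\]
The last expression is nondecreasing in both loads. With $\ell^0$ in place of $\ell$, it equals $\sum_{j=1}^r\pi(c_j,c_i)a_{c_j}$. Therefore
\begin{equation}\label{eq:on}
\evw_\sigma(c_i)\le\sum_{j=1}^r\pi(c_j,c_i)\,a_{c_j}+\eta_{c_i}+\pi(c_r,c_i)\,\eta_{c_r}\qquad(i<r).
\end{equation}

Together, \eqref{eq:off} and \eqref{eq:on} read $\evw_\sigma\le Ma$ for a nonnegative matrix $M$. Put $\theta=p/q$, so that $1/q=1+\theta$ and $\kappa=(1+\theta)(1+\theta+\theta^2+\theta^3)$. Every row sum of $M$ is at most
\[
\frac1q+(1+p)(\kappa-1)\le(1+p)\bigl(1+3\theta+2\theta^2+2\theta^3+\theta^4\bigr)\le(1+p)(1+\theta)^4=\frac{1+p}{q^4}.
\]
Now consider the column of a node $w$. Apart from the last term of \eqref{eq:on}, its entry in row $v$ is at most $\pi(w,v)$, and these entries add up to at most $1/q$. The node $w$ reaches at most one cycle, so the last terms of \eqref{eq:on} add at most $\sum_{i<r}\pi(c_r,c_i)\le p/q$. Every column sum is thus at most $(1+p)/q$. Lemma~\ref{lem:matrix} completes the proof.
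\end{proof}

\subsection*{Proof of Theorem~\ref{thm:tiered}}

(i) Take a complete $\Delta$-ary tree of depth $D$, with edges directed away from the root, and let $x$ split every delegation equally. A node at depth $i$ has power $\sum_{j\le i}(p/\Delta)^j\le1/(1-p/\Delta)$. Every resolution contains a path of length $D$ from the root, whose last node has power at least $(1-p^{D+1})/q$. The ratio of these two bounds tends to $1/q$ as $\Delta$ and $D$ grow.

(ii) We modify two steps of \alg. The Expose step now extends each $X(e)$ to the longest initial segment of its route that contains no junction. An exposed node other than $\bot$ then lies on only one route. In the Move step we use the following direction $\delta$, and always take the positive end of the interval.

We construct undecided nodes $u_0,u_1,\dots$ and open edges $e_i\in E^+(u_i)$, starting arbitrarily. Given $e_i$, there are two cases.

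\textbf{Case 1:} the route of $e_i$ has no junction and ends at an undecided node. Let $u_{i+1}$ be that node, and let $e_{i+1}$ be any of its outgoing edges.

\textbf{Case 2:} otherwise. Let $y$ be the first junction on the route, or $\bot$ if there is none. Choose an open edge $g_i\ne e_i$ whose route contains $y$. For $y=\bot$ this is possible because the last undecided node in a topological order sends at least two edges into the tree of $\bot$. Let $u_{i+1}$ be the tail of $g_i$, and let $e_{i+1}\ne g_i$ be another edge leaving it.

Stop at the first repetition $u_s=u_r$, where $r<s$. For $r\le i<s$, let $\delta^i$ raise $e_i$ by $p^{-h(u_i)}$ and, in Case~2, lower $g_i$ by $p^{-h(u_{i+1})}$. Put $\delta=\sum_{i=r}^{s-1}\delta^i$.

Since the network is tiered, changing an open edge with tail $u$ by $p^{-h(u)}$ changes the load of each node $v\ne\bot$ on its route by $p^{-h(v)}$. Thus $\delta^i$ raises loads only within $X(e_i)$. In Case~1 it raises the load of $u_{i+1}$ by $p^{-h(u_{i+1})}$. In Case~2 its effects cancel from $y$ onwards, so no undecided node changes its load, and the outflow of $u_{i+1}$ drops by $p^{-h(u_{i+1})}$. In both cases the balance at $u_{i+1}$ is restored by the rise on $e_{i+1}$, or on $e_r$ if $i+1=s$. So $\delta$ satisfies \eqref{eq:balance}.

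Moreover, $\delta\ne0$. If $s=r+1$, then Case~2 occurred by acyclicity, and $g_r\ne e_r$. If $s>r+1$, then $e_{r+1}$ is raised, and the only edge leaving $u_{r+1}$ that can be lowered is $g_r\ne e_{r+1}$.

Moving in the direction $\delta$ changes the load of an exposed node by exactly \eqref{eq:change}, since that node lies on one route. It does not increase the load of any other node. Hence \eqref{eq:inv} is preserved, and the proof of Lemma~\ref{lem:charge} applies. Exposures now contain no junctions, so all paths from $Y(v)$ to $v$ use only primary edges. Then $Y(v)$ has at most one member at each distance, and both the row sums and the column sums of the matrix in the proof of Theorem~\ref{thm:acyclic} are at most $1/q$. Lemma~\ref{lem:matrix} gives the claim. The running time is bounded as before, since we may take $0\le h<n$. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:approx}}

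The network $H$ in the proof of Theorem~\ref{thm:main} depends only on $G$. We use the identity $\Top_k(a)=\min_\tau\bigl(k\tau+\sum_v\max(a_v-\tau,0)\bigr)$ from \cite{ot}. It shows that minimizing $\Top_k(a)$ over the load vectors $a$ of flows in $H$ is a linear program of polynomial size. Let $a^*$ be optimal. By \eqref{eq:restrict}, $\Top_k(a^*)\le\Top_k(\rwd_x)$ for every profile $x$ on $G$. Applying Lemma~\ref{lem:cycles} to the optimal flow gives the required resolution. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:apx}}

The following problem is NP-hard \cite{lst,eks}. We are given jobs of size $1$ or $2$, each with a nonempty set of admissible machines. We must decide whether the jobs can be assigned so that every machine receives total size at most $2$.

Let $N$ be a large constant such that $qN$ is an integer. A \emph{follower} of a node is a new node whose only edge leads to it. For each job of size $s$, create a node with $sN$ followers and with edges to its admissible machines. Each machine is an endpoint with $2qN$ followers. Make the network uniform; it is clearly tiered.

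Followers and jobs have power at most $1+2pN$. A machine that receives $j$ jobs of total size $s$ has power $1+2pqN+pj+p^2Ns$. This is at most $2pN+3$ if $s\le2$, and at least $2pN+p^2N$ if $s\ge3$. The ratio of these two bounds tends to $1+p/2$, and so it exceeds $c$ when $N$ is large enough. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:nocycles}}

We reduce from 3-SAT. Suppose that the formula has at most $N$ variables and at most $N$ clauses, where $N$ is large. Fix an integer $c$ with $(c-2)/(2c+2)>1/2-\varepsilon$. Put $W=N^c$, and let $L$ be the least integer with $p^LW\le1$, so that $L=O(\log N)$.

The network is uniform. It consists of one endpoint $z$ and $W$ disjoint copies of the following gadget.
\begin{itemize}[topsep=2pt,itemsep=1pt]
\item Each literal $\lambda$ is a node with two outgoing edges. One leads to $z$. The other starts a path to $\neg\lambda$ through $L$ new nodes.
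\item Each clause is a node with edges to its literals. It has $W$ followers, each with a single edge to the clause.
\end{itemize}
A gadget has $O(NW)$ nodes, so $n=O(NW^2)$. Letting every literal delegate to $z$ gives a cycle-free resolution.

Suppose that the formula is satisfiable, and fix a satisfying assignment. In every copy, let the false literals delegate to $z$, the true literals delegate along their paths, and each clause delegate to a true literal. This resolution has no cycle. A node other than $z$ has power at most the size of its gadget, which is $O(NW)$. Every follower is at distance more than $L$ from $z$, so the followers of one copy contribute at most $NWp^L\le N$ to the power of $z$. The other $O(NL)$ nodes of the copy contribute at most $1$ each. The maximum power is therefore $O(NW\log N)$.

Suppose that the formula is unsatisfiable, and consider any cycle-free resolution. In each copy, the literals that do not delegate to $z$ include no complementary pair, since such a pair would close a cycle. As the formula is unsatisfiable, some clause contains none of these literals. That clause delegates to a literal that delegates to $z$, so its followers contribute $p^3W$ to the power of $z$. Summing over the copies, the power of $z$ is at least $p^3W^2$.

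For large $N$, the ratio between the two cases exceeds $N^{c-2}$, while $n\le N^{2c+2}$. By the choice of $c$, the ratio exceeds $n^{1/2-\varepsilon}$. \hfill\qed

\end{document}
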